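\documentclass[10pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sound and Efficient Per-Step Objectives for Conditional Generation\\
Need Nearly $d$ Steps, under Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion, flow matching and autoregressive models are trained with per-step objectives: a fixed forward process corrupts a data point, the network is evaluated once, and a loss is charged. We ask whether some other forward process, loss and sampler could generate in a few steps. Without a limit on size, one step is enough. For data with $d$ bits we give a spread objective, with $2^d$ noise coordinates, that bounds the negative log-likelihood of a deterministic one-step generator up to Euler's constant and is exact at its optimum. Our main result is that at polynomial size nearly $d$ steps are needed in the worst case. It concerns conditional generation in which only the network reads the prompt, and it assumes indistinguishability obfuscation, subexponentially secure one-way functions and the strong vector Diffie--Hellman assumption. Fix any polynomial-size forward process, bounded loss and sampler with $o(d/\log^2 d)$ steps, and any inverse-polynomial tolerance. Then there is a task with a polynomial-size autoregressive model on which either some near-minimiser of the objective, possibly a very large one, generates samples far from the data, or no polynomial-size network is a near-minimiser. The result uses no oracle, and $O(d/\log d)$ steps suffice. For coordinatewise noise and $d^{1-\delta}$ steps, ordinary decisional Diffie--Hellman can replace the strong vector assumption.
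\end{abstract}

\section{Introduction}
Diffusion models~\citep{sohl2015,ho2020} and flow models~\citep{lipman2023,liu2023} share their training recipe with autoregressive models. A fixed procedure turns a data point into a network input, and the network's answer is compared with the data point. The sampler is never run during training. This makes training cheap, but the resulting samplers call the network many times in sequence. The methods that avoid this, such as distillation, reflow and consistency training~\citep{salimans2022,liu2023,song2023}, leave the recipe: they use a trained model or compare several evaluations of the network.

\citet{dolga2026} recently described flow matching as one member of a larger discrete-time family. They take a forward process that is deterministic given one noise sample, and compare each of its steps with a deterministic generator through a spread divergence. The optimum of this objective recovers a finite training set as the number of steps $T$ tends to infinity. They also write down a divergence between whole trajectories, and set it aside because it does not split into per-step terms. Nothing in their construction relies on a differential equation, so the forward process and the divergence can be replaced freely. This raises two questions. Can a per-step objective bound the likelihood of a deterministic generator, and be exact at a finite $T$? If so, how small can $T$ be?

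We first show that, on a finite data space, the answer to the first question is yes, even for $T=1$ (Theorem~\ref{thm:exact}). The objective is a spread objective along a straight path, with exponential in place of Gaussian noise. Its minimum is the entropy of the data, and its excess over the minimum controls the KL divergence to the generator. For data with $d$ bits, however, it uses about $2^{d/T}$ noise coordinates per step.

Our main result (Theorem~\ref{thm:main}) is that, under cryptographic assumptions, no design of polynomial size can use much fewer than $d$ steps. We consider conditional generation. The forward process, the bounded loss and the sampler are arbitrary polynomial-size circuits that are fixed before the task and do not read the prompt. If $T=o(d/\log^2 d)$, we construct a task with a polynomial-size autoregressive model, and one inefficient network whose samples lie at distance $\Omega(\sqrt d)$ from the data. No polynomial-size network improves on the loss of this network by more than a prescribed inverse polynomial. The task has a polynomial-size one-step generator, so the obstacle is not expressiveness: the objective cannot reward such a generator. Previous lower bounds on the number of steps fix the type of noise, and give $\tilde\Omega(\sqrt d)$ for Gaussian noise~\citep{xun2026} and $\tilde\Omega(d^{1/3})$ for masking~\citep{anari2024}. They are unconditional and count oracle queries. Ours is conditional, but it covers every type of noise, concerns ordinary circuits, and is tight up to a logarithmic factor.

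\section{Background}
\subsection{Degenerate Diffusion \label{sec:bg-dd}}
We write $\av{\cdot}$ for an expectation, with the distribution as a subscript when needed. The forward process of \citet{dolga2026} is $x_t=(1-\lambda_t)x+\lambda_t\epsilon$, where $x$ is the data point, $\epsilon$ is standard Gaussian and $0=\lambda_0<\dots<\lambda_T=1$. Given $x$, a backward step is a point mass, as is a step of the generator. The spread divergence~\citep{zhang2020} compares point masses at $y$ and $y'$ after adding Gaussian noise of variance $\sigma^2$ to both, which gives $\norm{y-y'}^2/(2\sigma^2)$. If the network returns an estimate $g(x_t,t)$ of $x$, their objective is
\begin{equation}
  L'(g)=\sum_{t=1}^T \omega_t\av{\norm{g(x_t,t)-x}^2},
  \qquad \omega_t=\frac{(\lambda_t-\lambda_{t-1})^2}{2\sigma_t^2\lambda_t^2}.
  \label{eq:dd}
\end{equation}
For $\lambda_t=t/T$ and $\sigma_t^2=1/(2T)$ this is the flow matching loss on a uniform grid.

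\subsection{Cryptographic Assumptions \label{sec:bg-crypto}}
Circuits and distributions come in families indexed by a size parameter $n$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two distributions are \emph{indistinguishable} if the acceptance probabilities of every polynomial-size circuit under them differ negligibly. We use the following assumptions.
\begin{description}[leftmargin=1.5em,itemsep=2pt]
\item[Obfuscation.] There is a randomised polynomial-time algorithm $\iO$ that maps a circuit to one computing the same function, such that $\iO(C)$ and $\iO(C')$ are indistinguishable whenever $C$ and $C'$ have equal size and compute the same function~\citep{barak2001}. \citet{jain2021} construct it from well-studied assumptions.
\item[Subexponential one-way functions.] For some $\alpha>0$ there is a polynomial-time function that circuits of size $2^{n^\alpha}$ invert, on a random $n$-bit input, with probability at most $2^{-n^\alpha}$.
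\item[DDH.] There are groups of $n$-bit prime order $p$, with efficient operations, in which $(h,h^y,h^z,h^{yz})$ is indistinguishable from $(h,h^y,h^z,h^{z'})$ for a random generator $h$ and uniform $y,z,z'$.
\item[Strong vector DDH.] There are groups of $n$-bit prime order $p$, with efficient operations, that have the following property~\citep{bitansky2010}. Let $z_1,\dots,z_r\in\mathbb{Z}_p^*$ be polynomially many exponents with any joint distribution in which $\max_{i,z}P(z_i=z)$ is negligible. For independent random generators $h_i$, the list $(h_i,h_i^{z_i})_{i\le r}$ is indistinguishable from the same list with independent uniform exponents.
\end{description}
The last assumption holds for generic groups~\citep{bitansky2010}, but it is less standard than the other three. We therefore also give a version of our result that avoids it.

\section{Per-Step Objectives \label{sec:model}}
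A \emph{task} consists of a distribution of prompts $c$ and a data distribution $q(x\mid c)$ on $\{0,1\}^d$. It is \emph{tractable} if polynomial-size circuits sample the prompt and compute the probability of each bit of $x$ given $c$ and the earlier bits. A tractable task has a polynomial-size one-step generator, which runs this autoregressive model internally.

\begin{definition}[Per-step scheme]\label{def:scheme}
A \emph{scheme} of size $W\ge d$ with $T$ steps consists of three Boolean circuits, each with at most $W$ gates, counting inputs and outputs:
\begin{itemize}[itemsep=0pt]
\item a \emph{forward process} $u=f(x,\epsilon)$, where $\epsilon$ is a string of uniform random bits;
\item a \emph{loss} $\ell(a,x,\epsilon)\in[0,1]$, where the string $a$ is the network's answer;
\item a randomised \emph{sampler}, which calls the network in $T$ rounds and returns a point $\hat x\in\R^d$. A round may contain many calls, whose inputs may depend on all answers from earlier rounds.
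\end{itemize}
A \emph{network} is any function $a=g(c,u)$. Its objective is
\begin{equation}
  L(g)=\av{\ell\big(g(c,f(x,\epsilon)),x,\epsilon\big)},
\end{equation}
its \emph{excess loss} is $L(g)-\inf_{g'}L(g')$, and $p_g(\cdot\mid c)$ is the distribution of $\hat x$ when the sampler calls $g(c,\cdot)$.
\end{definition}

The timestep is part of $\epsilon$ and can be included in $u$, so $L$ covers weighted sums of per-step terms. As in conditional diffusion models, only the network reads the prompt. The scheme is chosen first, so the task and the network may have polynomial sizes larger than $W$.

We call a scheme \emph{sound} if, on every task, every network with excess loss at most $2/W$ has $p_g(\cdot\mid c)$ within total variation $1/2$ of $q(\cdot\mid c)$, on average over $c$. Since $W$ can be any polynomial upper bound on the size, this only asks that some inverse-polynomial accuracy in training should imply a weak guarantee on the samples.

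\subsection{An Exact Spread Objective \label{sec:exact}}
We first drop the limits on size, precision and total weight, and keep only the per-step form. We omit the prompt. Split $x$ into $T$ blocks $x_1,\dots,x_T$, each with values in an alphabet $\Sigma$ of at most $2^{\lceil d/T\rceil}$ symbols. A noise vector $\epsilon=(\epsilon_y)_{y\in\Sigma}$ has independent standard exponential coordinates. The generator starts from $T$ independent noise vectors and is deterministic from then on, $\hat x_t=g(\hat x_{<t},\epsilon^{(t)})\in\Sigma$.

For a symbol $y$ and $\lambda\in(0,1]$, let $z_\lambda(y,\epsilon)$ be the vector $\epsilon$ with its $y$th coordinate multiplied by $\lambda$. This is a straight path from pure noise at $\lambda=1$ towards a vector whose only zero identifies $y$. We compare one-hot encodings of symbols through the spread divergence with variance $\sigma_\lambda^2=\lambda$, which equals $1/\lambda$ for distinct symbols. The resulting objective is
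\begin{equation}
  \mathcal{L}(g;x)=\sum_{t=1}^T\int_0^1 P\big(g(x_{<t},z_\lambda(x_t,\epsilon))\ne x_t\big)\,\frac{d\lambda}{\lambda},
  \qquad \mathcal{L}(g)=\av{\mathcal{L}(g;x)}_{q(x)}.
  \label{eq:exact}
\end{equation}
The generator is not told $\lambda$. Training uses every $\lambda$, whereas sampling uses only $\lambda=1$.

\begin{theorem}[A variational bound for deterministic generators]\label{thm:exact}
Let $q$ be any distribution on $\{0,1\}^d$, with entropy $H(q)$, let $1\le T\le d$, and let $\gamma=0.577\ldots$ be Euler's constant.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every measurable $g$ and every $x$, $\;-\log p_g(x)\le\mathcal{L}(g;x)+\gamma T$.
\item The minimum of $\mathcal{L}$ is $H(q)$. It is attained by $g^*(x_{<t},\epsilon)=\arg\min_y\epsilon_y/q(y\mid x_{<t})$, and $p_{g^*}=q$.
\item If $\mathcal{L}(g)=H(q)+\Delta$, then $\KL[q\,\|\,p_g]\le2\Delta+2\sqrt{T\Delta}$.
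\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. For a training set of $N$ distinct points and $T=1$, the optimum returns the training point with the smallest noise coordinate, so each has probability exactly $1/N$. The per-step form alone therefore does not force many steps. What it may force is a large size, and this construction has polynomially many noise coordinates only when $T=\Omega(d/\log d)$.

\subsection{What a Few-Step Objective Cannot Learn \label{sec:lower}}
Let $\pi_u$ be the posterior of $x$ given $f(x,\epsilon)=u$ when $x$ is uniform on $\{0,1\}^d$. We call the forward process \emph{completable} if a polynomial-size circuit, given any possible $u$ and any prefix of positive probability under $\pi_u$, samples the rest of $x$ from $\pi_u$ up to negligible total variation. This holds whenever $u$ consists of a timestep and of independent noisy copies of the coordinates, drawn from tabulated channels. We refer to this case as coordinatewise noise.

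\begin{theorem}[Nearly $d$ steps are needed]\label{thm:main}
Assume obfuscation and subexponential one-way functions. Consider a scheme of polynomial size $W$ with $T$ steps, and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T=o(d/\log^2d)$ and strong vector DDH holds;
\item $T\le d^{1-\delta}$ for a constant $\delta>0$, the forward process is completable, and DDH holds.
\end{enumerate}
Then there are a tractable task, sets $S_c\subseteq\{0,1\}^d$ and a network $g^\circ$, not necessarily of polynomial size, with two properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The data point lies in $S_c$ with probability $1-o(1)$, but the sample generated with $g^\circ$ lies within Euclidean distance $\sqrt d/40$ of $S_c$ with probability at most $2^{-\Omega(\sqrt{d/T})}$.
\item Every polynomial-size network $g$ has $L(g)\ge L(g^\circ)-1/W$ for all sufficiently large $d$.
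\end{enumerate}
\end{theorem}

In words, the objective rates no small network noticeably above one that misses the data entirely. Any guarantee that depends only on the value of the objective must also hold for $g^\circ$, and this gives the following consequences.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold on its task for every polynomial-size network $g$ and all sufficiently large $d$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the scheme is sound, then $g$ has excess loss greater than $1/W$.
\item Suppose that $-\av{\log p_{g'}(x\mid c)}\le B\,L(g')+C$ for all networks $g'$, where $0<B\le W$ and $C$ do not depend on $g'$. Then $B\,L(g)+C$ exceeds the conditional entropy of the data by $\Omega(\sqrt{d/T})$.
\end{enumerate}
\end{corollary}

The number of steps in case (a) is optimal up to a logarithmic factor, by the usual blockwise autoregression.

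\begin{proposition}\label{prop:ar}
For large $d$ there is a sound scheme of polynomial size $W$ with $O(d/\log d)$ steps such that, on every tractable task, some polynomial-size network has excess loss at most $1/W$.
\end{proposition}

\paragraph{Proof sketch.}
Let $m$ be of order $\sqrt{d/T}$, and cut $x$ into blocks of $5m$ bits. The prompt is an obfuscated program that labels every prefix of blocks. A label says either that the next block is free, meaning uniform, or that it is forced to a stated value. The forward process does not know which. For an input $u$, we weight each prefix by its unnormalised posterior probability and follow only the prefixes whose weight stays large. The network $g^\circ$ gives the best answer for the posterior truncated in this way. A prefix keeps its weight through a free block only if $u$ nearly determines that block. But an input that nearly determines a forced block, and was formed without knowing the label, is very likely to name the wrong value. Each new block therefore halves the chance of continuing, and a round of the sampler advances by only $2m$ blocks (Lemma~\ref{lem:slow}).

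It remains to show that a small network cannot beat $g^\circ$, although it holds the code of the program and can pass $W$ bits about it to the loss. We move the part of the true path that lies beyond the truncation into an explicit patch of the program (Lemma~\ref{lem:patch}). We then add $W^3-1$ decoy patches drawn from the truncated posterior. They sit at unpredictable prefixes, so they cannot be detected even with knowledge of $x$ (Lemma~\ref{lem:decoy}). The true data point is now one of $W^3$ exchangeable samples, and no answer of $W$ bits does noticeably better on their average than on the truncated posterior itself. Appendix~\ref{app:main} gives the details, and Appendix~\ref{app:cor} proves the corollary and the proposition.

\paragraph{Remarks.}
The theorem is a worst-case statement. Its task is cryptographic, has prompts longer than $W$, and says nothing about how many steps images or text require. We do not prove a version without prompts. Since $g^\circ$ is inefficient, we rule out guarantees that hold for all networks, as variational bounds do, and leave open guarantees that hold only for small ones. Finally, tractability refers to the autoregressive model, and we do not claim that the Gaussian denoiser of the task is easy to compute.

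\section{Connection to Flow Matching}
We now place flow matching and its variants within Definition~\ref{def:scheme}, with real numbers held to finite precision.

\paragraph{Objective.}
Clipping the estimate in \eqref{eq:dd} to $[0,1]^d$ can only lower the loss. Draw $t$ with probability proportional to $\omega_t$, and set $u=(t,x_t)$ and $\ell=\norm{a-x}^2/d$. Then $L'=BL$ with $B=d\sum_t\omega_t$, which is at most $2dT$ for the flow matching weights $\omega_t=T/t^2$. Other spread variances, other spread kernels and other bounded divergences change only the distribution of $t$ and the loss circuit. The network may also return covariances or mixture parameters. The number of noise levels used in training need not equal $T$.

\paragraph{Forward process.}
Gaussian interpolation on a grid of polynomially many values, masking and uniform resampling are coordinatewise, so they fall under case (b) as well as case (a). Case (a) also covers curved paths, fixed latent encodings and noise of higher dimension than the data. It covers minibatch couplings that ignore the prompts too. Indeed, in our task $x$ is exactly uniform once the prompt is averaged out, so the forward process can draw the other members of the batch from $\epsilon$.

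\paragraph{Sampler.}
Euler and higher-order solvers, stochastic samplers, and parallel or speculative samplers are all allowed, since only sequential rounds are counted. What falls outside the definition is training that evaluates a network more than once per loss term, or that uses a model fitted to the task to form its inputs or targets. Distillation, reflow, consistency training and learned couplings~\citep{draxler2025,peng2026} are of this kind. Theorem~\ref{thm:main} shows that, in its setting, redesigning the path, the loss and the solver cannot replace such a departure.

\section{Related Work}
The closest lower bound is that of \citet{xun2026}, who show that any sampler needs $\tilde\Omega(\sqrt d)$ queries to polynomially accurate scores of the Gaussian-smoothed data. Their adversary answers as if the data were uniform, except in a narrow informative window that is located through a likelihood ratio. Our truncated posterior is in the same spirit. \citet{anari2024} prove that $\tilde\Omega(d^{1/3})$ rounds are needed with polynomially many queries to conditional marginals. Our theorem is in a different model and does not improve either query bound. It quantifies over the training signal as well as the sampler, and Theorem~\ref{thm:exact} shows that some limit on size is then necessary.

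Other barriers concern particular designs. \citet{peng2026} treat one-step decoders that sample positions independently, \citet{hoppe2026} treat couplings obtained from the closed-form flow, and \citet{zhou2026} shows that a small training error need not imply Wasserstein convergence of standard samplers. Computational hardness has been shown for posterior sampling~\citep{gupta2024} and for the Gaussian denoising drift~\citep{montanari2025}. Those results fix the noise and do not concern the number of steps.

The cryptographic tools are known. Lemma~\ref{lem:patch} is the punctured programming of \citet{sahai2014}. \citet{brzuska2014} and \citet{canetti2016} combine it with obfuscation of point or evasive functions in order to replace random oracles. Hiding a label bit by bit follows \citet{canetti2008} and \citet{bitansky2010}, and hiding an unpredictable input behind a lossy function follows \citet{boldyreva2008}. Our contributions are the task with free and forced blocks, the halving argument, and the use of posterior decoys to handle a loss that sees the data point.

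The optimum in Theorem~\ref{thm:exact} is the Gumbel-max rule, which also underlies the functional representation of \citet{li2018}. Part (ii) is a form of the representation of the logarithmic score as a mixture of weighted classification errors~\citep{schervish1989,brummer2010}. \citet{ostrovski2018} train deterministic autoregressive generators by quantile regression. We are not aware of earlier statements of parts (i) and (iii), which apply to the output distribution of an arbitrary generator.

\section{Conclusion}
On a finite data space, a per-step spread objective can bound the likelihood of a deterministic generator and be exact after a single step, at exponential size. At polynomial size, and under the assumptions of Theorem~\ref{thm:main}(a), a sound scheme for conditional generation that small networks can nearly minimise on every tractable task cannot use $o(d/\log^2d)$ steps. Blockwise autoregression achieves $O(d/\log d)$, so in this worst-case sense it is optimal among all per-step objectives up to a logarithmic factor. It remains open to close that gap, to remove the prompt, and to treat arbitrary forward processes without strong vector DDH.

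\appendix

\section{Proof of Theorem~\ref{thm:exact} (The Exact Spread Objective) \label{app:exact}}
\begin{proof}
We first take $T=1$, so that $x\in\Sigma$.

\textbf{Change of measure.} The law of $z_\lambda(x,\epsilon)$ has density $\lambda^{-1}e^{-\epsilon_x(1/\lambda-1)}$ with respect to that of $\epsilon$. Since $\int_0^1\lambda^{-2}e^{-\epsilon_x(1/\lambda-1)}\,d\lambda=1/\epsilon_x$,
\begin{equation}
  \mathcal{L}(g;x)=\av{\ind{g(\epsilon)\ne x}/\epsilon_x}.
  \label{eq:weight}
\end{equation}

\textbf{Likelihood bound.} Let $r=p_g(x)$. If $r=0$ then \eqref{eq:weight} is infinite, and if $r=1$ there is nothing to prove. Otherwise, among events of probability $1-r$, the integral of $1/\epsilon_x$ is smallest on $\{\epsilon_x>\alpha\}$ with $\alpha=-\log(1-r)$. Hence $\mathcal{L}(g;x)\ge E_1(\alpha)=\int_\alpha^\infty e^{-s}s^{-1}ds$. As a function of $r$, $E_1(\alpha)+\log r$ has derivative $1/r-1/\alpha\ge0$. It tends to $-\gamma$ as $r\to0$, because $E_1(\alpha)=-\gamma-\log\alpha+O(\alpha)$. This proves (i).

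\textbf{Minimiser.} By \eqref{eq:weight}, $\mathcal{L}(g)$ is the mean of $\sum_yq(y)/\epsilon_y-q(g(\epsilon))/\epsilon_{g(\epsilon)}$, which $g^*$ minimises for each $\epsilon$. The times $\epsilon_y/q(y)$ are independent exponentials with rates $q(y)$, so $p_{g^*}=q$. In $z_\lambda(x,\epsilon)$ the rate of $x$ becomes $q(x)/\lambda$. For $q(x)>0$ we obtain
\begin{equation}
  \mathcal{L}(g^*;x)=\int_0^1\frac{1-q(x)}{q(x)+\lambda(1-q(x))}\,d\lambda=-\log q(x),
\end{equation}
which proves (ii).

\textbf{Excess loss.} Let $\tau_1<\tau_2$ be the two smallest times, and let $G=1/\tau_1-1/\tau_2$. The previous paragraph gives $\Delta\ge\av{G\,\ind{g\ne g^*}}$. Condition on $g^*=x$. Then $\tau_1$ is standard exponential, and $\tau_2-\tau_1$ is an independent exponential of rate $1-q(x)\le1$, infinite if $q(x)=1$. So $G$ stochastically dominates $1/X-1/(X+Y)$ for independent standard exponentials $X$ and $Y$. As $X/(X+Y)$ is uniform and independent of $X+Y$, Jensen's inequality gives
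\begin{equation}
  P(G>s\mid g^*=x)\ge\av{\frac{1}{1+s(X+Y)}}\ge\frac{1}{1+2s}.
\end{equation}
The conditional quantile of $G$ at level $\rho$ is therefore at least $\rho/(2(1-\rho))$. Define $\kappa_x$ by $P(g=x\mid g^*=x)=e^{-\kappa_x}$. Integrating the quantiles up to $1-e^{-\kappa_x}$ and averaging over $x$ gives
\begin{equation}
  2\Delta\ge\sum_xq(x)\big(\kappa_x-1+e^{-\kappa_x}\big)\ge\kappa-1+e^{-\kappa}\ge\frac{\kappa^2}{2+\kappa},
  \qquad \kappa=\sum_xq(x)\kappa_x,
\end{equation}
by convexity and $e^{-\kappa}\ge(2-\kappa)/(2+\kappa)$. Thus $\kappa\le\Delta+\sqrt{\Delta^2+4\Delta}\le2\Delta+2\sqrt\Delta$. Since $p_g(x)\ge q(x)e^{-\kappa_x}$, we have $\KL[q\,\|\,p_g]\le\kappa$, which proves (iii).

\textbf{Several steps.} The noise vectors are independent, so $p_g(x)=\prod_tP(g(x_{<t},\epsilon)=x_t)$. Apply the one-step results to each block given its prefix. Summing gives (i) and (ii). The chain rule for the KL divergence and the Cauchy--Schwarz inequality give (iii).
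\end{proof}

\section{Proof of Theorem~\ref{thm:main} (The Lower Bound) \label{app:main}}

\textbf{Notation.} Throughout, $d$ is large and
\begin{equation}
  m=\big\lfloor\sqrt{d/(20T)}\big\rfloor,\qquad \eta=2^{-m},\qquad b=5m,\qquad K=4mT,\qquad M=W^3.
\end{equation}
In both cases $m=\omega(\log d)$, so $\eta$ is negligible and $d/2\le Kb\le d$. In case (b), $m=d^{\Omega(1)}$. We write $\approx$ for equality up to a negligible error. Let $\bar\ell(a,u,x)$ be the mean of $\ell(a,x,\epsilon)$ given $f(x,\epsilon)=u$, and zero if this event is impossible.

For fixed $x$ and $u$ and a polynomial-size $g$, the function $c\mapsto\bar\ell(g(c,u),u,x)$ is an average of acceptance probabilities of polynomial-size circuits. Replacing the prompt by an indistinguishable one therefore changes its mean negligibly. We use this after conditioning on variables that need not be efficiently samplable. This is valid because the assumptions concern non-uniform circuits: for each $d$ we can fix the worst value of those variables.

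\textbf{Tools.} We use three standard results.
\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item Subexponential one-way functions give puncturable pseudorandom functions~\citep{hill1999,ggm1986,boneh2013}, here with inputs and outputs of at most $d$ bits. A key punctured at an input $v$ evaluates the function everywhere except at $v$. If the key length is a sufficiently large polynomial in $W$, then circuits of size $2^{W^2}$ have advantage at most $2^{-W^2}$ in two tests. The first is to distinguish the function's table from a uniform table. The second is to distinguish its value at a fixed $v$ from a uniform value, given the key punctured at $v$. Adding a uniform offset, stored in the key, makes each value exactly uniform. One-way functions also give a pseudorandom generator from $n$ to $2n$ bits.
\item DDH gives lossy functions~\citep{peikert2008}. For any input length polynomial in $n$, there are two indistinguishable distributions of polynomial-size functions. Those from the first are injective, and those from the second take at most $2^n$ values.
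\item Let $z$ take each value with probability at most $2^{-4n}$, let $J$ be a function with at most $2^n$ values, and let $H$ be an independent, pairwise independent hash to $n$ bits. Then $(H,J(z),H(z))$ is within total variation $2^{-n}$ of the same triple with $H(z)$ replaced by an independent uniform string~\citep{dodis2008}.
\end{enumerate}

\textbf{Overview.} We first define the task and $g^\circ$. Lemmas~\ref{lem:slow} and~\ref{lem:far} prove property (i). Lemma~\ref{lem:value} computes $L(g^\circ)$. Lemmas~\ref{lem:patch} and~\ref{lem:decoy} change the prompt without changing the loss of a small network, after which property (ii) follows by symmetry.

\textbf{The task.} The first $Kb$ bits of $x$ form blocks $x_1,\dots,x_K\in\{0,1\}^b$. A \emph{node} at depth $j$ is a sequence of $j$ blocks, and $x_{[j]}=(x_1,\dots,x_j)$. A \emph{table} $O$ gives each node $v$ of depth less than $K$ a label $O(v)\in\{\text{free},\text{forced}\}\times\{0,1\}^b$. For a block $y$, set
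\begin{equation}
  \varphi\big((\text{free},y'),y\big)=1,\qquad
  \varphi\big((\text{forced},y'),y\big)=2^b\,\ind{y=y'}.
\end{equation}
The function $\varphi$ has mean one over a uniform label, and also over a uniform block. For a node $v$ at depth $j$, define
\begin{equation}
  F_O(v)=\prod_{i<j}\varphi\big(O(v_{[i]}),v_{i+1}\big),
  \qquad F_O(x)=F_O(x_{[K]}),\qquad q_O(x)=2^{-d}F_O(x).
\end{equation}
Under $q_O$, the block after a free node is uniform, the block after a forced node is the stated one, and the last $d-Kb$ bits are uniform.

Draw independent keys $k_0,\dots,k_{K-1}$ as in (T1), and label the nodes at depth $j$ with the key $k_j$. The prompt $c$ is the obfuscation of the circuit that computes $O$ from the keys, and $q(\cdot\mid c)=q_O$. Before obfuscation, this circuit and all the alternative circuits below are padded to a common polynomial size, which depends only on the scheme. Each next-bit probability lies in $\{0,\frac12,1\}$ and is found with at most one evaluation of $c$, so the task is tractable. The table has the following property exactly:
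\begin{equation}
  \text{each label is uniform, and the families of labels at different depths are independent.}
  \tag{I}\label{eq:I}
\end{equation}

Let $P_0$ be the distribution in which $x$ is uniform, $u=f(x,\epsilon)$, and the keys are independent of $(x,u)$. The training distribution $P$ has density $F_O(x)$ with respect to $P_0$. By \eqref{eq:I}, $x$ is uniform under $P$ as well.

\textbf{The network $g^\circ$.} Fix a table $O$ and a possible output $u$ of the forward process. Let $\pi_u(v)$ be the probability under $\pi_u$ that $x$ begins with $v$. The \emph{weight} of $v$ is $w(v)=\pi_u(v)F_O(v)$. We explore the tree one depth at a time, starting with the root as the only \emph{candidate}. Let $Z_j$ be the total weight of the candidates at depth $j$, and let $A_j=\max_{i\le j}Z_i\ge1$. A candidate $v$ at depth $j<K$ is \emph{open} if
\begin{equation}
  w(v)\ge\eta A_j.
\end{equation}
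The children of open nodes are the candidates at the next depth. Candidates that are not open are \emph{exits}. Every $x$ has exactly one prefix $e(x)$ that is an exit, and we write $s(x)$ for its depth. The status of a node at depth $j$ is determined by $u$ and the labels of open nodes at depths below $j$.

We define $g^\circ(c,u)=a^\circ(O,u)$, where $O$ is the table computed by $c$ and $a^\circ(O,u)$ is the first answer that minimises
\begin{equation}
  \sum_x\pi_u(x)\,F_O(e(x))\,\bar\ell(a,u,x).
  \label{eq:gcirc}
\end{equation}
If the forward process never produces $u$, then no node is open and $a^\circ$ is a fixed default answer.

\begin{lemma}[Slow progress]\label{lem:slow}
Let $j+2m<K$, and let $u$ be a function of the labels at depths below $j$ and of independent randomness. Then the probability that some node at depth $j+2m$ is open is at most $2\eta$.
\end{lemma}
\begin{proof}
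Condition on $u$ and on the labels at depths below $j$. This fixes $A_j$, the open nodes at depth $j$ and their weights. For these nodes and all their descendants, put $\rho(v)=w(v)/A_j$.

\textbf{Large weights.} By \eqref{eq:I}, the sums of $\rho$ over successive depths form a non-negative martingale, and the first sum is at most one. By the maximal inequality, some node has $\rho>1/\eta$ with probability at most $\eta$.

\textbf{Halving.} Call a node \emph{banded} if $\rho\in[\eta,1/\eta]$ at that node and at all its ancestors of depth at least $j$. Let $v$ be banded, and write $p_y=\pi_u(vy)/\pi_u(v)$ for its children $vy$. With probability $1/2$, $v$ is free. Then $\rho(vy)=\rho(v)p_y$, so $vy$ can be banded only if $p_y\ge\eta^2$. With probability $2^{-b}/2$, $v$ is forced to $y$. Then the other children have weight zero and $\rho(vy)=2^b\rho(v)p_y$, so $vy$ can be banded only if $p_y\le2^{-b}\eta^{-2}=\eta^3$. Given the labels at smaller depths, the expected sum of $\rho$ over the banded children of $v$ is therefore at most
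\begin{equation}
  \frac{\rho(v)}{2}\sum_{y:\,p_y\ge\eta^2}p_y+\frac{\rho(v)}{2}\sum_{y:\,p_y\le\eta^3}p_y\le\frac{\rho(v)}{2}.
\end{equation}
After $2m$ depths, the expected sum over banded nodes is at most $\eta^2$. Each banded node contributes at least $\eta$, so one exists with probability at most $\eta$.

Since $A_i\ge A_j$ for $i\ge j$, an open node at depth $j+2m$ has $\rho\ge\eta$, as do its ancestors of depth at least $j$. Either it is banded, or some node has $\rho>1/\eta$.
\end{proof}

Let $S_c$ be the set of $x$ such that $q_O(x)>0$ and at least $K/8$ of the nodes $x_{[j]}$ with $K/2\le j<K$ are forced.

\begin{lemma}[Far samples]\label{lem:far}
The data point lies outside $S_c$ with probability at most $e^{-K/16}$. The sample generated with $g^\circ$ lies within distance $\sqrt d/40$ of $S_c$ with probability at most $2W\eta+2^{-d/32}$.
\end{lemma}
\begin{proof}
\textbf{Data.} Under $P$, given $x$, the labels $O(x_{[j]})$ are independent with densities $\varphi(\cdot,x_{j+1})$ relative to uniform. Each is forced with probability $1/2$, so Hoeffding's inequality gives the first claim.

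\textbf{Truncated run.} Modify the sampler's run as follows. In round $r$, answer $u$ with $a^\circ(O,u)$ if no node at depth $2mr$ is open for $u$, and with the default answer otherwise. This answer is determined by $u$ and the labels at depths below $2mr$. By induction, the inputs in round $r$ depend on the table only through the labels at depths below $2m(r-1)$. There are at most $W$ calls, so by Lemma~\ref{lem:slow} the modified run differs from the true one with probability at most $2W\eta$. Its output $\hat x$ depends on the table only through the labels at depths below $2mT=K/2$.

\textbf{Distance.} Condition on those labels and on $\hat x$. For a fixed $x'$, condition also on which nodes along its path are forced. Each forced label at depth at least $K/2$ matches $x'$ independently with probability $2^{-b}$. Hence $x'\in S_c$ with probability at most $2^{-bK/8}\le2^{-d/16}$. A vertex within distance $\sqrt d/40$ of $\hat x$ differs from the vertex nearest to $\hat x$ in at most $d/400$ coordinates. The binary entropy of $1/400$ is below $1/32$ bits, so there are at most $2^{d/32}$ such vertices. A union bound completes the proof.
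\end{proof}

\textbf{The truncated distribution.} Let $P_1$ have density $F_O(e(x))$ with respect to $P_0$. For fixed $(x,u)$, the sequence $F_O(x_{[j]})$ is a martingale of mean one as the depths are revealed, and $s(x)$ is a bounded stopping time. So $P_1$ is a probability distribution. Under $P_1$, the keys and $u$ have density $Z=\sum_x\pi_u(x)F_O(e(x))$ with respect to $P_0$. Given them, $x$ follows the \emph{truncated posterior}
\begin{equation}
  \mu(x)=\pi_u(x)F_O(e(x))/Z.
\end{equation}
Under $\mu$, an exit $e$ has probability $\mu(e)=w(e)/Z$, and the rest of $x$ follows $\pi_u$ given the prefix $e$. Put
\begin{equation}
  V=\av{\min_a\av{\bar\ell(a,u,x')}_{\mu(x')}}_{P_1}.
\end{equation}

\begin{lemma}[Value]\label{lem:value}
$L(g^\circ)\approx V$.
\end{lemma}
\begin{proof}
By \eqref{eq:gcirc}, $a^\circ$ attains the minimum in $V$. So $L(g^\circ)-V$ is the mean over the keys of
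\begin{equation}
  \Phi(O)=\av{\big(F_O(x)-F_O(e(x))\big)\,\bar\ell(a^\circ(O,u),u,x)}_{P_0(x,u)}.
\end{equation}
Suppose that all labels were independent and uniform, and fix $(x,u)$. The exploration reads only the labels of open nodes, and these determine $a^\circ$, $e(x)$ and $F_O(e(x))$. Given what it has read, the other labels are still independent and uniform. They include the labels on the path of $x$ from $e(x)$ onwards. The conditional mean of $F_O(x)$ is thus $F_O(e(x))$, and $\Phi$ has mean zero.

We have $|\Phi|\le2^d$, and a circuit of size $2^{O(W)}$ computes $\Phi$ from the table by enumerating $x$, $\epsilon$ and $a$. Replace the $K$ depths by pseudorandom ones, one at a time. By (T1) this changes the mean of $\Phi$ by $O(K2^{d-W^2})$, which is negligible.
\end{proof}

\textbf{Patches.} Fix the keys and $u$. A \emph{patch for $x$} proposes a label for each node $x_{[j]}$ with $s(x)\le j<K$. These labels are drawn independently, with densities $\varphi(\cdot,x_{j+1})$ relative to uniform. As an exception, the patch is empty if $\mu(e(x))>\sqrt\eta$. Every node has at most one exit among itself and its ancestors, so for $x\sim\mu$,
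\begin{equation}
  \text{each fixed node receives a proposal with probability at most }\sqrt\eta.
  \label{eq:light}
\end{equation}
For patches $\Lambda^1,\dots,\Lambda^r$, let $C[\Lambda^1,\dots,\Lambda^r]$ be the circuit that returns the least label proposed for its input $v$, or $O(v)$ if there is none. We store the patches in sorted order, so the circuit does not depend on how they are numbered.

Draw the keys and $u$ from $P_1$. Given them, draw $x^1,\dots,x^M$ independently from $\mu$, with independent patches $\Lambda^1,\dots,\Lambda^M$. For a network $g$, define
\begin{equation}
  L_r(g)=\av{\bar\ell\big(g(\iO(C[\Lambda^1,\dots,\Lambda^r]),u),\,u,\,x^1\big)}.
\end{equation}

\begin{lemma}[Patching]\label{lem:patch}
For every polynomial-size $g$, $L(g)\approx L_1(g)$.
\end{lemma}
\begin{proof}
\textbf{The exception is rare.} An exit $e$ at depth less than $K$ has $w(e)<\eta\sum_{i<K}Z_i$. If also $\mu(e)>\sqrt\eta$, then $Z<\sqrt\eta\sum_{i<K}Z_i$. Under $P_1$ this event has probability
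\begin{equation}
  \av{Z\,\ind{Z<\sqrt\eta\,\textstyle\sum_{i<K}Z_i}}_{P_0}\le\sqrt\eta\sum_{i<K}\av{Z_i}_{P_0}\le K\sqrt\eta,
\end{equation}
because the total weight of all nodes at a given depth has mean one. We may therefore ignore the exception in the definition of $\Lambda^1$.

\textbf{Conditioning.} Write $x=x^1$ and $s=s(x)$. The variables $(x,u,s,k_0,\dots,k_{s-1})$ have the same distribution under $P$ and $P_1$, so we condition on them. Under $P$, the remaining keys $k_j$ are independent, with densities $\varphi(O(x_{[j]}),x_{j+1})$ relative to fresh keys. In the experiment defining $L_1$, they are fresh keys, and the label at $x_{[j]}$ is replaced by an independent one with density $\varphi(\cdot,x_{j+1})$.

\textbf{Puncturing.} In both experiments, replace the circuit by one that stores, for each $j\ge s$, the key $k_j$ punctured at $x_{[j]}$ and the label returned at $x_{[j]}$. The function is unchanged, so the obfuscations are indistinguishable. The two experiments now differ only in the distributions of these independent pairs. In the first, a pair is a punctured key with its true value. In the second, it is a punctured key with a uniform value. Both are reweighted by the same function $\varphi(\cdot,x_{j+1})\in[0,2^b]$ of the value. A distinguisher can imitate the reweighting by rejecting with probability $1-2^{-b}\varphi$. So by (T1), changing one pair alters the mean loss by at most $2^{b-W^2}$. There are at most $K$ pairs.
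\end{proof}

\begin{lemma}[Decoys]\label{lem:decoy}
For every polynomial-size $g$, $L_1(g)\approx L_M(g)$.
\end{lemma}
\begin{proof}
Condition on the keys, $u$, $x^1$ and $\Lambda^1$. The decoys $\Lambda^2,\dots,\Lambda^M$ remain independent and satisfy \eqref{eq:light}. It suffices to find a random circuit $D$ with two properties. First, $D$ computes the same function as $C[\Lambda^1,\dots,\Lambda^M]$ except with negligible probability. Second, $D$ is indistinguishable from a random circuit $D'$ that computes the same function as $C[\Lambda^1]$ except with negligible probability. The obfuscations of $C[\Lambda^1,\dots,\Lambda^M]$, $D$, $D'$ and $C[\Lambda^1]$ are then indistinguishable in turn. In both cases below, $D$ stores the keys and $\Lambda^1$ as before and returns the least proposed label. Only the storage of the decoys changes.

\textbf{Case (a).} Take a group whose order $p$ has $4d$ bits. Encode each triple of a node, a position $r\le b+1$ and a bit as a distinct integer in $\{1,\dots,2^{2d}\}$. For each decoy and each depth, $D$ has a slot with $b+1$ pairs $(h_r,h_r^{z_r})$, where all the $h_r$ are independent random generators. If the decoy proposes a label for a node $v$ at that depth, then $z_r$ encodes $v$, $r$ and the $r$th bit of the label. Otherwise the $z_r$ are uniform in $\mathbb{Z}_p^*$. On input $v$, the circuit tests both bits at every position of every slot by exponentiation. A slot in which every position has a match proposes the matching bits.

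A uniform exponent is a valid encoding with negligible probability, so $D$ computes the required function except with negligible probability. By \eqref{eq:light}, each exponent takes any given value with probability at most $\sqrt\eta+1/(p-1)$. There are polynomially many exponents, so strong vector DDH allows us to replace all of them by independent uniform ones. In the resulting circuit $D'$, no slot proposes a label for any input, except with negligible probability.

\textbf{Case (b).} Let $n=\lfloor m/8\rfloor=d^{\Omega(1)}$. For each decoy we define a string $z$ of $2d$ bits. If the patch is not empty, $z$ is a zero followed by an encoding of its exit. If it is empty, $z$ is a one followed by uniform bits. By \eqref{eq:light}, $z$ takes each value with probability at most $\sqrt\eta\le2^{-4n}$. Draw an injective $J$ as in (T2) and a hash $H$ as in (T3), and let $G$ be the pseudorandom generator from (T1). For this decoy, $D$ stores
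\begin{equation}
  J,\quad H,\quad J(z),\quad G(H(z)),
\end{equation}
together with $u$ and random coins that are independent of $z$.

On input $v$, the circuit forms the string $z'$ for each prefix of $v$, including $v$ itself. It tests whether $J(z')$ and $G(H(z'))$ both equal the stored values. When they do, it uses the coins to complete this prefix from $\pi_u$ and to draw the labels of a patch starting there. It proposes the label of $v$ if $v$ lies on the completed path. Since $J$ is injective, only the decoy's exit passes the test. Since the forward process is completable, the patch obtained can be coupled to equal the decoy except with negligible probability. So $D$ has the first property.

We now treat the decoys one at a time, making three changes for each. By (T2) we replace $J$ by a function with at most $2^n$ values. By (T3) we then replace $H(z)$ by an independent uniform string. By pseudorandomness we finally replace its image under $G$ by a uniform string of $2n$ bits. This string lies outside the range of $G$ except with probability $2^{-n}$, and then the test never passes. The circuit obtained after all these changes is $D'$.
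\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Samples.} We have $K\to\infty$, $\log W=o(m)$ and $m\le\sqrt d$. So the two bounds in Lemma~\ref{lem:far} are $o(1)$ and $2^{-\Omega(m)}$, which proves (i).

\textbf{Symmetry.} In the experiment defining $L_M(g)$, the pairs $(x^i,\Lambda^i)$ are independent and identically distributed given the keys and $u$. The prompt does not depend on their order. Writing $\hat a$ for the network's answer, we obtain
\begin{equation}
  L_M(g)=\av{\frac1M\sum_{i=1}^M\bar\ell(\hat a,u,x^i)}\ge\av{\min_a\frac1M\sum_{i=1}^M\bar\ell(a,u,x^i)}.
\end{equation}

\textbf{Uniform convergence.} There are at most $2^W$ answers, and $\bar\ell\in[0,1]$. By Hoeffding's lemma, the largest amount by which any of these averages falls below its mean under $\mu$ has expectation at most $\sqrt{W\log2/(2M)}<0.6/W$. Hence $L_M(g)\ge V-0.6/W$. For polynomial-size $g$, Lemmas~\ref{lem:patch}, \ref{lem:decoy} and~\ref{lem:value} now give
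\begin{equation}
  L(g)\approx L_1(g)\approx L_M(g)\ge V-\frac{0.6}{W}\approx L(g^\circ)-\frac{0.6}{W}.
\end{equation}
The negligible errors are eventually below $0.4/W$, which proves (ii).
\end{proof}

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:ar} \label{app:cor}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\textbf{Soundness.} By Theorem~\ref{thm:main}(i), the average total variation between $p_{g^\circ}$ and $q$ tends to one. In a sound scheme, $g^\circ$ therefore has excess loss greater than $2/W$. Theorem~\ref{thm:main}(ii) gives the first claim.

\textbf{Likelihood bounds.} Let $\beta\le2^{-\Omega(\sqrt{d/T})}$ be the probability that the sample generated with $g^\circ$ lies in $S_c$. The data processing inequality, applied to membership of $S_c$, gives
\begin{equation}
  \av{\KL[q(\cdot\mid c)\,\|\,p_{g^\circ}(\cdot\mid c)]}\ge(1-o(1))\log(1/\beta)-\log2.
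\end{equation}
So $B\,L(g^\circ)+C$ exceeds the conditional entropy by $\Omega(\sqrt{d/T})$. Since $B\le W$, Theorem~\ref{thm:main}(ii) gives $B\,L(g)\ge B\,L(g^\circ)-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ar}]
\textbf{Scheme.} Split $x$ into $T=O(d/\log d)$ blocks with at most $d$ values each, and let $T'\in[T,2T)$ be a power of two. The forward process draws $t$ uniformly from $\{1,\dots,T'\}$ and returns $(t,x_{<t})$. An answer encodes a probability vector $a$ on the values of block $t$, with entries that are multiples of $2^{-d}$. The loss is half the squared distance from $a$ to the one-hot vector of $x_t$, and zero if $t>T$. The sampler draws the blocks in order from the answers. For large $d$, these circuits have size at most $W=d^6$.

\textbf{Excess loss.} Let $q_t$ be the true conditional distribution of block $t$, and let $a_t$ be the network's answer, both at a prompt and prefix drawn from the data. Then $L(g)$ equals a constant plus
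\begin{equation}
  R(g)=\frac{1}{2T'}\sum_{t=1}^T\av{\norm{a_t-q_t}^2}.
\end{equation}
Rounding $q_t$ gives a network with $R\le1/W$. Its excess loss is at most $1/W$, and it has polynomial size when the task is tractable.

\textbf{Soundness.} A network with excess loss at most $2/W$ therefore has $R\le3/W$. Couple the sampler with the data block by block, until they first disagree. The average total variation is at most
\begin{equation}
  \sum_{t=1}^T\frac{\sqrt d}{2}\av{\norm{a_t-q_t}}\le\frac{\sqrt d}{2}\sqrt{2TT'R(g)}\le\sqrt{3d^3/W},
\end{equation}
which is below $1/2$ for large $d$.
\end{proof}

\end{document}
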